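# Marginalize or Align? The Minimax Threshold for Source Selection in Multi-output Gaussian Convolution Processes with Inconsistent Input Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sources and the target of a multi-output Gaussian process have different input features, the informative sources must be found without knowing how the inputs correspond. Existing methods either marginalize the unshared features or learn a map that aligns them. This paper determines the weakest source–target link that any method can select, for Matérn-type kernels and an unknown nonparametric feature map. Let the target have $d$ features, let each source have $m$ features that the target lacks, and let the map have smoothness $\gamma$. There is a phase transition at $m\gamma=d$. Below it, marginalization is minimax optimal for a bounded number of sources. Above it, alignment is optimal and remains effective with no shared feature. If unshared source features outnumber shared ones, marginalization fails among many sources at every link strength. The threshold is found up to constants on both sides of the transition, including its dependence on the number of sources, and up to a logarithmic factor at the transition. A polynomial-time procedure attains it. Minimax prediction rates are also given.

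**Index Terms:** Gaussian process, convolution process, negative transfer, domain adaptation, minimax threshold.

## 1 Introduction

The multi-output Gaussian convolution process (MGCP) transfers information from well-observed *sources* to a poorly observed *target*. Wang, Wang, Song, Kirby and Wu [1] identified two obstacles to its use.

The first is negative transfer: unrelated sources have to be excluded. Selection consistency is proved in [1] for a common input domain, assuming that the unpenalized estimator converges at some unspecified rate.

The second is input domain inconsistency. Domain adaptation through marginalization and expansion (DAME) [1] averages a source over the features that the target lacks, and extends the result along the target's own features. It needs a shared feature. The alternative is to learn a feature map together with the model. This was left open in [1] and later implemented in [2]. It carries the risk, noted in [1], that a flexible map makes an unrelated source resemble the target.

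Marginalization thus discards signal, while alignment creates spurious correlation. This paper quantifies both costs and shows which one must be paid. Its contributions are:

1. The minimax threshold for selecting sources under unknown feature maps, with a lower bound that holds for all procedures.
2. A polynomial-time procedure that attains the threshold and controls false selections at every sample size.
3. Conditions under which marginalization is optimal, is suboptimal, or fails, and the corresponding prediction rates.

Section 2 reviews related work and fixes notation. Section 3 gives the model, theorems and algorithm. Section 4 works through examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related works

Penalized multi-output models on a common domain are analyzed in [1], [3], [4]. Input maps for Gaussian process transfer appear in [2], [5], [6]. The closest model is that of [2], whose target is a weighted sum of independent sources evaluated at mapped inputs, plus a discrepancy. To our knowledge, no selection threshold is known for these models. Theory for transfer across feature sets has concerned prediction and estimation, with a fixed black-box source [7] or in linear regression [8].

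Mathematically, the graph of a feature map is a surface hidden in a random field. The nearest problems are the detection of a hidden lattice path [9], [10] and the planted directed polymer [11]. There, a path shifts the mean of independent noise. Here, a smooth surface of arbitrary dimension determines the dependence between two correlated fields.

### 2.2 Convolution process

On the unit torus we use the real orthonormal basis $e_j(v)=\cos(2\pi j\cdot v)+\sin(2\pi j\cdot v)$. For an even kernel $g$ and white noise $Z$,
$$g*Z=\sum_j\hat g(j)\hat Z(j)e_j,$$
where the $\hat Z(j)$ are independent standard normals. We call $\hat g(j)^2$ the *spectrum*. For even weights,
$$\sum_j\vartheta_je_j(v)e_j(v')=\sum_j\vartheta_j\cos\big(2\pi j\cdot(v-v')\big).\tag{1}$$

We write $\langle j\rangle=(1+\|j\|_2^2)^{1/2}$. The symbol $|\cdot|$ denotes the maximum norm, the associated torus distance, or the order of a multi-index. For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. Positive constants $c,C$ may change from line to line and do not depend on the sample sizes or the number of sources.

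## 3 Model development

### 3.1 MGCP with unknown feature maps

The target input is $x\in[0,1]^d$. Its first $d_c\ge0$ coordinates, denoted by $u$, are shared. A source input is $v=(u,z)\in\mathbb T^{d_s}$, where $z$ has $m\ge1$ coordinates and $d_s=d_c+m$. With independent white noises $Z_1,\dots,Z_q,Z_t$, set
$$f_i=g_{ii}*Z_i,\qquad F_i=g_{it}*Z_i,\qquad \phi_i(x)=(u,\psi_i(x)),$$
$$f_t(x)=\sum_{i=1}^q\alpha_iF_i(\phi_i(x))+(g_{tt}*Z_t)(x).\tag{2}$$
The maps $\psi_i:[0,1]^d\to\mathbb R^m$ are unknown. The observations $y_i,y_t$ equal $f_i,f_t$ plus i.i.d. Gaussian noise. The set of informative sources is $S=\{i:\alpha_i\neq0\}$.

**(A1) Kernels.** The kernels are even, and
$$\hat g_{ii}(j)\asymp\hat g_{it}(j)\asymp\langle j\rangle^{-a},\qquad \hat g_{tt}(k)\asymp\langle k\rangle^{-b},$$
where $a=\nu+d_s/2$, $b=\nu_t+d/2$ and $0<\nu\le\nu_t$. The noise variances are bounded. In the *reference model* these relations are equalities and the noise variances are one.

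**(A2) Maps.** Each $\psi_i$ lies in the class $\Psi$ of maps with $C^\gamma$ norm at most $R$ and $|\partial_1\phi|\ge1/2$, where $R\ge2$ is fixed. The norm is the maximum of the sup norms of the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constants of the highest ones. We require
$$\gamma\ge2,\qquad\gamma>\nu,\qquad\text{and either } m<d_c\text{ or }\gamma d_s\ge2d .$$

**(A3) Designs.** The target is observed on the regular grid of $n=N^d$ points. Let $\omega$ be the largest power of two with $\omega^{2b}\le n$. Each source is observed on the regular grid of $n_s=N_s^{d_s}\ge\omega^{2a}$ points. Finally, $2\le q\le n^{C_0}$ for a fixed $C_0$.

By (A1), the target-specific part is at least as smooth as the transferred part. In (A2), the condition on $\partial_1\phi$ is automatic if $d_c\ge1$, and the last condition is automatic if $d_s\ge d$. Also, (A2) gives
$$m\gamma<d\ \Longrightarrow\ m<d_c.\tag{3}$$
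The number $\omega\asymp n^{1/(2\nu_t+d)}$ is the frequency at which the target-specific process sinks below the noise.

Let $\alpha_{\min}=\min_{i\in S}|\alpha_i|$. The parameter set $\Theta(\rho)$ consists of all $(\alpha,\psi_1,\dots,\psi_q)$ such that either $\alpha=0$, or
$$\alpha_{\min}\ge\rho\quad\text{and}\quad\|\alpha\|_2^2\le\omega^{1/5}\alpha_{\min}^2.$$
The second inequality keeps strong links from masking weak ones. It allows $|S|$ to grow polynomially in $n$.

### 3.2 Statistical properties of source selection

Put $L=\log q$ and
$$\rho_n^2=\frac{\omega^{2\nu}}{n}\,H,\qquad 
H=\begin{cases}\omega^mL^{1-m\gamma/d},& m\gamma<d,\\[2pt] \omega^{d/\gamma},& m\gamma\ge d.\end{cases}\tag{4}$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) For each $\delta\in(0,1)$ there is $C$ such that, for all large $n$, Algorithm 1 satisfies $P(\hat S=S)\ge1-\delta$ throughout $\Theta(C\rho_n)$. Its running time is polynomial in $n$ and $n_s$. Moreover, $P(\hat S\not\subseteq S)\le\delta/2$ for all sample sizes, coefficients and maps.*

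*(b) Suppose $m\gamma\ne d$. There is $c>0$ such that, for all large $n$, every selector has $P(\hat S=S)\le q^{-1/3}$ at some point of $\Theta(c\rho_n)$. This holds in the reference model, even if the source functions are known exactly and $|S|=1$ is known. If $m\gamma=d$, the same holds with $\rho_n^2$ divided by $(\log n)^{m+1}$.*

The proof is in Appendices B and C. The following heuristic explains (4). Suppose the unshared features are resolved only up to frequency $\kappa\in[1,\omega]$. This keeps a fraction $(\kappa/\omega)^m$ of the usable signal. It requires the map to accuracy $1/\kappa$, at an entropy cost of $\kappa^{d/\gamma}$. The squared strength needed is therefore
$$\frac{\omega^{2\nu}}{n}\Big(\frac{\omega}{\kappa}\Big)^m\big(\kappa^{d/\gamma}+L\big).\tag{5}$$
Marginalization is the choice $\kappa=1$, and full alignment is $\kappa=\omega$. Minimizing (5) gives (4). Part (b) says that, away from the transition, no other use of the data improves the order.

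### 3.3 Domain adaptation through marginalization

Let $d_c\ge1$. Call a selector *marginal* if it uses source $i$ only through the averages $\bar y_i(u)$ of $y_i(u,z)$ over the grid values of $z$. It may use the target data and independent randomness freely. On a grid, DAME with a given bandwidth, followed by any selection rule, is marginal. Put $\bar\rho_n^2=\omega^{2\nu+m}L/n$.

**Theorem 2.** *Assume (A1)–(A3), $d_c\ge1$ and $n$ large. The lower bounds below hold in the reference model.*

*(a) If $m<d$, every marginal selector has $P(\hat S=S)\le q^{-1/3}$ at some point of $\Theta(c\bar\rho_n)$. If $m<d_c$, Algorithm 1 with $\kappa=1$ is marginal and has $P(\hat S=S)\ge1-\delta$ throughout $\Theta(C\bar\rho_n)$.*

*(b) If $m>d_c$, then for every $\rho>0$ every marginal selector has $P(\hat S=S)\le Cq^{-1/2}$ at some point of $\Theta(\rho)$. The constant does not depend on $\rho$.*

The proof is in Appendix D. For $m\gamma<d$, marginalization loses exactly the factor $(\log q)^{m\gamma/d}$ in squared strength, so it is optimal for bounded $q$. For $d/\gamma<m<d$, it loses at least the polynomial factor $\omega^{m-d/\gamma}$. Part (b) shows that one shared feature does not suffice for marginalization. Theorem 1 shows that alignment needs none.

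Prediction behaves differently. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the averaged inner product and norm on the target grid.

**Theorem 3.** *Consider the reference model with $\nu\ne1$ and exactly known source functions. Let $|\alpha_i|\le1$ and $|S|\le s_0$, with $s_0\ge1$ fixed. The minimax value of $E\|\hat f-f_t\|_n^2$ has order*
$$n^{-2\bar\nu/(2\bar\nu+d)},\qquad \bar\nu=\min\{\nu_t,\ \gamma\min(\nu,1)\}.$$
*If $d_s\ge d$, the minimax risk of predictors that see only the marginals $\int f_i(u,z)\,dz$ has order $n^{-2\nu/(2\nu+d)}$. This order is attained without any source.*

The proof is in Appendix E. Note that $\bar\nu>\nu$ whenever $\nu_t>\nu$. Marginalization can therefore be optimal for finding a source while giving none of its gain in prediction rate.

### 3.4 Implementation using partial marginalization

Choose $\kappa=\lceil L^{\gamma/d}\rceil$ if $m\gamma<d$, and $\kappa=\omega$ otherwise.

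*Templates.* Define the band
$$\mathcal B=\{j=(k,l)\in\mathbb Z^{d_c}\times\mathbb Z^m:\ |k|<\omega,\ |l|<\kappa,\ |j|\ge\omega/2\}.$$
A template is a function $G=|\mathcal B|^{-1/2}\sum_{j\in\mathcal B}s_je_j$ with $s_j=\pm1$. The template $G_i$ of source $i$ has $s_j=\operatorname{sign}\hat y_i(j)$, where $\hat y_i(j)$ is the grid average of $y_ie_j$. A *decoy* is a template with independent uniform signs.

*Differencing.* Fix an integer $p>\max(b,\gamma)$ and define $\tau_r$ by $\sum_{|r|\le p}\tau_re^{2\pi\mathrm i rt}=\sin^{2p}(\pi t)$. With $h=\lfloor N/\omega\rfloor/N$, let
$$\Delta y(x)=\sum_{|r|\le p}\tau_r\,y(x_1+rh,x_2,\dots,x_d).$$
Set $\Delta y(x)=0$ if one of these points leaves $[0,1)^d$.

*Candidate maps.* Cut the target domain into cubic blocks $Q$ of side $\ell$, where $1/\ell=\lceil(\kappa^{d/\gamma}/\log n)^{1/d}\rceil$. Lemma 2 constructs on each block a list $\mathcal N_Q$, of polynomial size, that approximates $\Psi$ within $\varepsilon_0/\kappa$. Here $\varepsilon_0$ is a small constant. A candidate $\psi'\in\mathcal N=\prod_Q\mathcal N_Q$ picks one member per block. With $\phi'=(u,\psi')$, define
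$$T(G)=\max_{\psi'\in\mathcal N}\big|\langle G\circ\phi',\Delta y_t\rangle_n\big|.$$
The inner product is a sum over blocks. Its maximum and minimum can therefore be computed block by block, in polynomial time.

> **Algorithm 1.** Joint domain adaptation and source selection
> 1. Compute the templates $G_1,\dots,G_q$.
> 2. Draw $q'=\lceil2q/\delta\rceil$ independent decoys.
> 3. Return the set $\hat S$ of sources whose score $T(G_i)$ strictly exceeds every decoy score.

The algorithm uses the constants in (A1)–(A2), but not the kernels themselves.

### 3.5 Methodology contribution

Several tools are borrowed. Reducing a testing problem to the overlap of two random paths follows [9]. The moment bound for that overlap adapts the local nondeterminism method [12]. Sign templates and decoys are versions of phase correlation [13] and surrogate data [14]. The nets are those of Kolmogorov and Tikhomirov [15], and Lemma 2 uses Gallagher's proof of the large sieve [16]. Theorem 3 uses standard methods, and its exponent is the usual one for compositions [17].

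Two elements are new. One is the family (5), which joins marginalization to alignment. The other is the reduction in Appendix C, which bounds the information shared by two warped fields through the overlap of two smooth surfaces.

## 4 Illustrative cases

The table evaluates the squared thresholds for $\gamma=3$, $\nu_t=\nu<3$ and fixed $q$. The entries follow from Theorems 1 and 2; no simulations were run. The second row has the dimensions of the ceramic study in [1].

| $(d,d_c,m)$ | All selectors | Marginal selectors |
|---|---|---|
| $(5,2,1)$ | $\omega^{-4}$ | $\omega^{-4}$ |
| $(2,1,1)$ | $\omega^{-4/3}$ | at least $\omega^{-1}$ |
| $(2,1,2)$ | $\omega^{-4/3}$ | fail at every strength if $q$ is large |
| $(2,0,2)$ | $\omega^{-4/3}$ | not applicable |

## 5 Conclusion

Whether to marginalize or align when selecting sources is decided by comparing $m\gamma$ with $d$. In both regimes the optimal threshold is attainable in polynomial time, although the degree of the polynomial has not been optimized.

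Several questions remain open. A logarithmic gap is left at $m\gamma=d$. Maps rougher than (A2) allows, irregular designs, and links of very unequal strength are not covered. Neither are the Gaussian kernels used in the experiments of [1], whose spectra do not satisfy (A1).

## Appendix A: Auxiliary lemmas

**Lemma 1.** *Let $F$ have spectrum at most $C\langle j\rangle^{-2a}$, and let $\psi\in\Psi$. If $\Delta$ is taken with any step $h\le1$ in any coordinate direction, then $E|\Delta(F\circ\phi)(x)|^2\le Ch^{2\nu}$.*

**Proof.** The chain rule gives $\|e_j\circ\phi\|_{C^\gamma}\le C\langle j\rangle^\gamma$. Since $\Delta$ annihilates polynomials of degree below $2p$, we get $|\Delta(e_j\circ\phi)|\le C\min(1,h\langle j\rangle)^\gamma$. The variance is thus at most
$$C\sum_j\langle j\rangle^{-2\nu-d_s}\min(1,h\langle j\rangle)^{2\gamma}\le Ch^{2\nu},$$
because $0<\nu<\gamma$. ∎

By (3), every use of Algorithm 1 falls under one of two cases:

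- (I) $m<d_c$ and $\kappa^{d/\gamma}\le C\log n$. Then $\ell\asymp1$.
- (II) $\kappa=\omega$. Then $\ell\to0$ and $\ell\omega\ge c\,\omega^{1/2}$.

Put $\eta=(\ell\omega)^{-\max(d_c,1)}$. In both cases,
$$|\mathcal B|\asymp\omega^{d_c}\kappa^m,\qquad \eta\le C\omega^{-1/2}(\kappa/\omega)^m.\tag{6}$$
Let $\|\cdot\|_Q$ be the root mean square over the grid points in $Q$.

**Lemma 2.** *Fix $\varepsilon_0\in(0,1]$. For large $n$, lists $\mathcal N_Q$ with the following properties can be built in polynomial time.*

*(i) Each $\psi\in\Psi$ is uniformly within $\varepsilon_0/\kappa$ of a member of $\mathcal N_Q$ on $Q$.*

*(ii) $\log|\mathcal N_Q|\le C\log n$ and $\log|\mathcal N|\le C\kappa^{d/\gamma}$.*

*(iii) For $\psi'\in\mathcal N_Q$, the linear map $M:s\mapsto G\circ\phi'$ from $\mathbb R^{\mathcal B}$ into $\|\cdot\|_Q$ has $\|M\|_{HS}=1$ and $\|M\|^2\le C\eta$. Hence the same holds for $\psi'\in\mathcal N$ and $\|\cdot\|_n$.*

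**Proof.** Cut $Q$ into cells of side $t\asymp\kappa^{-1/\gamma}$, with a small implied constant. On each cell take the Taylor polynomial of degree $\lceil\gamma\rceil-1$, and round its coefficients of order $r$ to multiples of $t^{\gamma-r}$. The error is $O(t^\gamma)$, which gives (i).

The first cell has at most $Ct^{-C}$ possible polynomials. By Taylor's theorem, the coefficients on a cell are determined up to $O(1)$ rounding units by those on an adjacent cell. Listing all choices gives
$$\log|\mathcal N_Q|\le C(\ell^d\kappa^{d/\gamma}+\log2\kappa).$$
This implies (ii), since $\ell^d\kappa^{d/\gamma}\le\log n$, $\ell^{-d}\le C(1+\kappa^{d/\gamma}/\log n)$, and $\log2\kappa\le C\min(\log n,\kappa^{d/\gamma})$.

Partition $\mathbb T^{d_s}$ into boxes with sides $1/\omega$ in $u$ and $1/\kappa$ in $z$. Delete every candidate for which $\phi'$ sends more than a fraction $C_1\eta$ of the grid points of $Q$ into one box, where $C_1$ is a large constant. If $d_c\ge1$, nothing is deleted.

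If $d_c=0$, we are in case (II). For $\psi\in\Psi$, some component has $\partial_1$-derivative of size at least $1/4$ throughout $Q$, and varies there by $o(1)$. On each line through $Q$ in the first coordinate direction, a candidate within $1/\omega$ of $\psi$ therefore puts at most a fraction $C/(\ell\omega)$ of the points in one box. So (i) survives the deletion.

Identity (1) gives $\|M\|_{HS}=1$. For a box $\mathcal C$ with side lengths $\mathbf t$, the one-dimensional Sobolev inequality in each variable gives
$$\sup_{\mathcal C}G^2\le \frac{C}{\operatorname{vol}\mathcal C}\sum_{\beta\in\{0,1\}^{d_s}}\int_{\mathcal C}(\mathbf t^\beta\partial^\beta G)^2.$$
By Parseval's identity and (6), $\sum_{\mathcal C}\sup_{\mathcal C}G^2\le C\|s\|_2^2$ for every real $s$. Multiplying by $C_1\eta$ proves (iii). ∎

**Lemma 3.** *If $E_0(dP_i/dP_0)^2\le\mathcal M$ for $i=1,\dots,q$, then every selector satisfies $q^{-1}\sum_iP_i(\hat S=\{i\})\le\sqrt{\mathcal M/q}$.*

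**Proof.** By Cauchy–Schwarz, $P_i(\hat S=\{i\})\le\sqrt{\mathcal M P_0(\hat S=\{i\})}$. The events are disjoint, so a second application gives the claim. ∎

## Appendix B: Proof of Theorem 1(a)

Let $\mu=\omega^{-\nu}(\kappa/\omega)^{m/2}$. We show in cases (I) and (II) that the algorithm succeeds when $\alpha_{\min}^2$ is a large multiple of (5), that is, when
$$\alpha_{\min}\,\mu\ge C\sqrt{(\kappa^{d/\gamma}+L)/n}.\tag{7}$$
For the stated choice of $\kappa$, expression (5) has order $\rho_n^2$.

**Step 1: False selections.** Distinct $j\in\mathcal B$ lie in distinct residue classes modulo $N_s$ once $N_s\ge2\omega$. This holds for large $n$, because $N_s/\omega\to\infty$. (For smaller samples, restrict $\mathcal B$ to $|j|<N_s/2$, and return $\emptyset$ if $\mathcal B$ or $\mathcal N$ is empty.) The $\hat y_i(j)$ are then independent centered normals, so their signs are independent and uniform.

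The templates of uninformative sources and the decoys are therefore i.i.d. and independent of $y_t$. By exchangeability,
$$P(\hat S\not\subseteq S)\le q/(q+q')\le\delta/2.$$

It remains to show that $S\subseteq\hat S$ when $S\neq\emptyset$. Write
$$\Delta y_t=W+\Delta\xi,\qquad W=\sum_i\alpha_i\Delta(F_i\circ\phi_i),$$
where $\xi$ is the target-specific process plus noise. Lemma 1, (6) and the definition of $\Theta$ give
$$\eta\,E\|W\|_n^2\le C\eta\|\alpha\|_2^2\,\omega^{-2\nu}\le C\omega^{-3/10}\alpha_{\min}^2\mu^2.\tag{8}$$

**Step 2: The noise.** For the periodic version of $\Delta$, the covariance matrix of $\Delta\xi$ has eigenvalues at most
$$C\sin^{4p}(\pi k_1h)\big(1+n\langle k\rangle^{-2b}\big)\le C,\qquad |k|\le N/2.$$
Setting entries to zero preserves this bound on the operator norm. Hence $\langle f,\Delta\xi\rangle_n$ has variance at most $C\|f\|_n^2/n$ for fixed $f$.

For independent uniform signs, the quadratic form inequality of [18] implies
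$$P\big(\|Ms\|^2>2\|M\|_{HS}^2+3t\|M\|^2\big)\le e^{-t}.$$
Take $t=C\log n$ and apply this to every template, block and member of $\mathcal N_Q$. Since $\eta\log n\to0$, with probability $1-o(1)$ all templates and all $\psi'\in\mathcal N$ satisfy $\|G\circ\phi'\|_n^2\le3$.

The templates are independent of $\xi$. By Lemma 2(ii) and a Gaussian union bound, with probability at least $1-\delta/4-o(1)$,
$$\max_{G,\psi'}|\langle G\circ\phi',\Delta\xi\rangle_n|\le T_0:=C\sqrt{(\kappa^{d/\gamma}+L)/n}.$$

**Step 3: The decoys.** Decoys are independent of $W$. Hoeffding's inequality and Lemma 2 give, with probability $1-o(1)$,
$$|\langle G\circ\phi',W\rangle_Q|\le C\sqrt{\eta\log n}\,\|W\|_Q$$
for all decoys, blocks and members of $\mathcal N_Q$. Averaging over blocks bounds $|\langle G\circ\phi',W\rangle_n|$ by $C\sqrt{\eta\log n}\,\|W\|_n$. By (8) and Markov's inequality, this is $o(\alpha_{\min}\mu)$ with probability $1-o(1)$. All decoy scores are then at most $T_0+o(\alpha_{\min}\mu)$.

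**Step 4: The mean of an informative score.** Fix $i\in S$ and a candidate $\psi'$ within $\varepsilon_0/\kappa$ of $\psi_i$. Put $X_i=\langle G_i\circ\phi',W\rangle_n$.

For $j\in\mathcal B$, (A1) and (A3) give $\operatorname{Var}\hat y_i(j)\asymp\omega^{-2a}$. Summing over the aliases of $j$ gives
$$\operatorname{Cov}(\hat y_i(j),F_i(v))=\hat g_{ii}(j)\hat g_{it}(j)e_j(v)+O(N_s^{-2a}).$$
Centered jointly normal variables satisfy $E[\operatorname{sign}(Y)Y']=\sqrt{2/\pi}\operatorname{Cov}(Y,Y')/\operatorname{sd}(Y)$. By (1), and since $|\mathcal B|^{1/2}\omega^{-a}\asymp\mu$,
$$E[G_i(v')F_i(v)]=\frac{\mu}{|\mathcal B|}\sum_{j\in\mathcal B}\vartheta_j\cos\big(2\pi j\cdot(v-v')\big)+o(\mu),\qquad\vartheta_j\asymp1.$$

Take $v'=\phi'(x)$ and $v=\phi_i(x_1+rh,x_2,\dots,x_d)$. The maps $\phi_i$ and $\phi'$ differ only in $z$, where the frequencies are below $\kappa$. As $\gamma\ge2$,
$$j\cdot(v-v')=rh\,j\cdot\partial_1\phi_i(x)+O(\varepsilon_0)+O(\omega h^2).$$
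Consequently, outside the vanishing fraction of grid points where $\Delta$ was set to zero,
$$E\big[G_i(\phi'(x))\,\Delta(F_i\circ\phi_i)(x)\big]=\frac{\mu}{|\mathcal B|}\sum_{j\in\mathcal B}\vartheta_j\sin^{2p}\big(\pi h\,j\cdot\partial_1\phi_i(x)\big)+O(\varepsilon_0\mu)+o(\mu).$$

Some coordinate of $\partial_1\phi_i(x)$ has size in $[1/2,R]$ and has frequency range $\omega$ in $\mathcal B$. If $d_c\geq1$ it is the first coordinate. If $d_c=0$ it exists by (A2), since $\kappa=\omega$. Let that coordinate of $j$ run through $[\omega/2,\omega)$ with the others fixed. Then $h\,j\cdot\partial_1\phi_i(x)$ runs through $\omega/2$ equally spaced values, with spacing in $[1/(4\omega),R/\omega]$. A fixed fraction of them stay a fixed distance from the integers. For small $\varepsilon_0$ we conclude that $|EX_i|\ge c|\alpha_i|\mu$.

**Step 5: Its variance.** Let $\zeta$ be the standardized vector $(\hat y_i(j))_{j\in\mathcal B}$ and $s=\operatorname{sign}\zeta$, so that $X_i=s^TM^*W$. By joint normality, $M^*W=\Gamma\zeta+\zeta'$ with $\Gamma$ deterministic and $\zeta'$ centered and independent of $\zeta$.

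The variables $\Gamma_{jj}|\zeta_j|$, the variables $\Gamma_{jk}s_j\zeta_k+\Gamma_{kj}s_k\zeta_j$ for unordered pairs $j\ne k$, and $s^T\zeta'$ are mutually uncorrelated. Hence
$$\operatorname{Var}X_i\le2\|\Gamma\|_{HS}^2+E\|\zeta'\|_2^2\le2E\|M^*W\|_2^2\le C\omega^{-3/10}\alpha_{\min}^2\mu^2,$$
by Lemma 2(iii) and (8). Since $|S|\le\omega^{1/5}$, Chebyshev's inequality gives $\min_{i\in S}|X_i|\ge c\,\alpha_{\min}\mu$ with probability $1-O(\omega^{-1/10})$.

All informative scores are then at least $c\,\alpha_{\min}\mu-T_0$. Under (7) they exceed all decoy scores. The total error probability is at most $3\delta/4+o(1)$. ∎

## Appendix C: Proof of Theorem 1(b)

Let $H_-=H$ if $m\gamma\ne d$, and $H_-=H/(\log n)^{m+1}$ otherwise. Put $\alpha^2=\varepsilon H_-\omega^{2\nu}/n$ with $\varepsilon$ small. Under hypothesis $i$, only source $i$ is informative, its coefficient is $\alpha$, and its map is drawn from the prior below.

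Let $d_0=\min(d,d_s)$. For large $n$,
$$H\le\omega^{d/\gamma},\qquad H^2\le\omega^{d_0}.\tag{9}$$
The first bound follows from $L\le C\log n$. It implies the second if $\gamma d_0\ge2d$. Otherwise (A2) forces $d_0=d_s\ge2m+1$, and the second bound follows from $H\le C\omega^m\log n$.

**Step 1: The prior.** Let $J=\lceil\gamma^{-1}\log_2\omega\rceil$ and $\Omega=2^J$. Take a smooth $\Xi$ that equals one on $|x|\le1/2$ and is supported in $|x|<1$. For $k\in\{0,\dots,2^r-1\}^d$, let $\Xi_{rk}$ be the periodization of $\Xi(2^rx-k)$. Define
$$\psi=\psi_0+\varepsilon_1\sum_{r=1}^Jw_r2^{-r\gamma}\sum_k\zeta_{rk}\Xi_{rk},\qquad \psi_0(x)=(x_{d_c+1},\dots,x_{d_0},0,\dots,0),$$
where the $\zeta_{rk}$ are independent and uniform on $[-1,1]^m$. The weights are:

- if $m\gamma<d$: $w_r=(1+|r-r_*|)^{-2}$, where $1\le r_*\le J$ and $2^{r_*d}\asymp L$;
- if $m\gamma>d$: $w_r=(1+J-r)^{-2}$;
- if $m\gamma=d$: $w_r=1/J$.

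Their sum is bounded. For a small constant $\varepsilon_1$, therefore, $\psi\in\Psi$, and $\psi-\psi_0$ has sup norm and Lipschitz constant at most $1/4$. The map $\phi$ is smooth from $\mathbb T^d$ to $\mathbb T^{d_s}$, with
$$|\partial^\beta\phi|\le C_\beta\,\Omega^{(|\beta|-\gamma)_+}\le C_\beta\,\Omega^{|\beta|-1},\qquad|\beta|\ge1.\tag{10}$$

**Step 2: The overlap of two maps.** Let $\psi,\psi'$ be independent draws, and put
$$U(z)=(1+\omega|z|)^{-d},\qquad V=\int_{\mathbb T^d}U(\psi(x)-\psi'(x))\,dx.$$
We claim that, for small $t>0$,
$$E\exp(tH_-V)\le(1-Ct)^{-L}.\tag{11}$$

Let $m'=\min(m,3d/4)$. Since $\gamma\ge2$, we have $m'=m$ when $m\gamma\le d$, and $m'\gamma>d$ when $m\gamma>d$. For $\zeta$ uniform on $[-1,1]^m$, we have $P(\omega|z+\sigma\zeta|\le y)\le(y/(\omega\sigma))^{m'}$. As $m'<d$, integration gives
$$\sup_zEU(z+\sigma\zeta)\le C(\omega\sigma)^{-m'}.\tag{12}$$

Fix points $x^1,\dots,x^i$, where $i\ge0$. For a further point $x$, let $r(x)$ be the least $r\in\{1,\dots,J\}$ such that all of them are at distance at least $2^{1-r}$ from $x$. The set where $r(x)=r$ has volume at most $C\min(1,(i+1)2^{-rd})$. The set where $r(x)$ is undefined has volume at most $Ci2^{-Jd}$.

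If $r(x)=r$, some $\Xi_{rk}$ equals one at $x$ and vanishes at $x^1,\dots,x^i$. Write $V^{i+1}$ as an integral over $(x^1,\dots,x^i,x)$, and average first over that coefficient $\zeta_{rk}$. Only the factor at $x$ depends on it. By (12),
$$\frac{EV^{i+1}}{EV^i}\le Ci2^{-Jd}+C\sum_{r=1}^J\min\big(1,(i+1)2^{-rd}\big)\Big(\frac{2^{r\gamma}}{\omega w_r}\Big)^{m'}.$$
The first term is at most $Ci/H$ by (9). The sum is bounded as follows.

- If $m\gamma<d$, the terms with $r\le r_*$ total at most $C\omega^{-m}2^{r_*m\gamma}\le CL/H$. The others total at most $C(i+1)\omega^{-m}2^{r_*(m\gamma-d)}\le C(i+1)/H$.
- If $m\gamma>d$, the sum is at most $C(i+1)2^{-Jd}\sum_{r}2^{-(J-r)(m'\gamma-d)}(1+J-r)^{2m'}\le C(i+1)/H$.
- If $m\gamma=d$, each of the $J$ terms is at most $C(i+1)J^m/H$.

Hence $EV^i\le(C/H_-)^iL(L+1)\cdots(L+i-1)$. The binomial series gives (11).

**Step 3: A more informative experiment.** Let $\chi$ be smooth, radial and nonincreasing, equal to one on the Euclidean unit ball and to zero outside its double. For dyadic $\lambda\in[\Omega,\omega]$ define
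$$\chi_\Omega=\chi(\cdot/\Omega),\qquad\chi_\lambda=\chi(\cdot/\lambda)-\chi(2\,\cdot/\lambda)\ \ (\Omega<\lambda<\omega),\qquad\chi_\omega=1-\chi(2\,\cdot/\omega).$$
These sum to one. Realize $f_i=F_i$ as a sum of independent fields $F_{i,\lambda}$ with spectra $\chi_\lambda(j)\langle j\rangle^{-2a}$, and reveal all of them. Under hypothesis $i$, also reveal each channel
$$Y_\lambda=\alpha F_{i,\lambda}\circ\phi+\xi_\lambda.$$
The noises $\xi_\lambda$ are independent and Gaussian:

- $\xi_\Omega$ is a field on $\mathbb T^d$ with spectrum $c_1\langle k\rangle^{-2b}$.
- For $\Omega<\lambda<\omega$, $\xi_\lambda$ is a field with spectrum $c_1\lambda^{-2b}\big/\sum_{|\beta|\le p}(2\pi k/\lambda)^{2\beta}$.
- $\xi_\omega$ is the measurement noise, and $Y_\omega$ is seen only on the grid.

Since $p>b$, the spectra in the first two items sum to at most $\langle k\rangle^{-2b}$ for small $c_1$. Adding the channels and an independent field with the remaining spectrum reproduces the target data. It suffices to prove the lower bound in this experiment.

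The squared Cameron–Martin norms of the three kinds of channel are
$$c_1^{-1}\sum_k\langle k\rangle^{2b}\hat f(k)^2,\qquad c_1^{-1}\lambda^{2b}\sum_{|\beta|\le p}\|\lambda^{-|\beta|}\partial^\beta f\|_{L^2}^2,\qquad n\|f\|_n^2.$$
Let $A_{\psi,\lambda}$ send the white noise generating $F_{i,\lambda}$ to $\alpha F_{i,\lambda}\circ\phi$, measured in the corresponding norm. Put $A_\psi=\bigoplus_\lambda A_{\psi,\lambda}$.

**Step 4: The lowest channel.** Let $f=F_{i,\Omega}\circ\phi$. The proof of Lemma 1 applies on all of $\mathbb T^d$. Using it with $h=1/(4K)$ in each direction gives
$$E\sum_{K\le|k|<2K}\hat f(k)^2\le CK^{-2\nu}.$$

Next let $|\beta|=p$ and $|j|\le2\Omega$. By (10), each term in the chain rule for $\partial^\beta(e_j\circ\phi)$ is at most $C\langle j\rangle^r\prod_{\iota=1}^r\Omega^{(k_\iota-\gamma)_+}$, where the $k_\iota\ge1$ sum to $p$. If no $k_\iota$ exceeds $\gamma$, this is at most $C\langle j\rangle^p$. Otherwise the exponent of $\Omega$ is at most $p-\gamma-r+1$. Both cases are bounded by $C\langle j\rangle^\gamma\Omega^{p-\gamma}$. Summing squares against the spectrum gives $E\|\partial^\beta f\|_{L^2}^2\le C\Omega^{2p-2\nu}$.

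Use the first estimate for frequencies below $\Omega$ and the second above. Since $2b-2\nu\ge d$ and $\Omega\le2\omega^{1/2}$, (9) gives
$$\|A_{\psi,\Omega}\|_{HS}^2\le C\alpha^2\Omega^{2b-2\nu}\le C\varepsilon H(\Omega/\omega)^d\le C\varepsilon.\tag{13}$$

**Step 5: The other channels.** For $\Omega<\lambda<\omega$, the spectrum of $F_{i,\lambda}$ is $\lambda^{-2a}$ times a uniformly smooth, compactly supported function of $j/\lambda$. By Poisson summation, its covariance satisfies
$$|\partial^\beta K_\lambda(v)|\le C_\beta\lambda^{|\beta|-2\nu}(1+\lambda|v|)^{-d-1}.$$
Summing dyadic pieces gives the same bound for $\lambda=\omega$ and $\beta=0$.

By (10), $\lambda^{-|\beta|}\partial^\beta(F_{i,\lambda}\circ\phi)$ is a combination of the fields $\lambda^{-|\beta'|}(\partial^{\beta'}F_{i,\lambda})\circ\phi$ with bounded coefficients. We may thus regard $A_{\psi,\lambda}$ as a map into vector-valued $L^2(\pi_\lambda)$. Here $\pi_\lambda$ is Lebesgue measure for $\lambda<\omega$, and the uniform measure on the grid for $\lambda=\omega$. The operator $A_{\psi,\lambda}A_{\psi',\lambda}^*$ has a matrix kernel bounded by
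$$Ct_\lambda\big(1+\lambda|\phi(x)-\phi'(x')|\big)^{-d-1},\qquad t_\lambda=\varepsilon H_-(\lambda/\omega)^d.\tag{14}$$

Integrate (14) on the diagonal, and use
$$\sum_\lambda(\lambda/\omega)^d(1+\lambda|z|)^{-d-1}\le CU(z).$$
The grid average of $U(\psi-\psi')$ is at most $CV$, because the maps are Lipschitz and $N\ge\omega$. Together with (13), this gives
$$\operatorname{tr}(A_\psi^*A_{\psi'})\le C\varepsilon(1+H_-V).\tag{15}$$

Fix the last $d-d_0$ coordinates of $x$. The first $d_0$ coordinates of $\phi$ are then the identity plus a periodic $1/4$-Lipschitz map, so they shrink torus distances by at most a factor of two. The preimage under $\phi$ of a ball of radius $t\ge1/\lambda$ therefore has $\pi_\lambda$-measure at most $Ct^{d_0}$.

Schur's test and (14) now give $\|A_{\psi,\lambda}\|^2\le Ct_\lambda\lambda^{-d_0}$. Also $\|A_{\psi',\lambda}\|_{HS}^2\le Ct_\lambda$. By (13) and (9),
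$$\|A_\psi^*A_{\psi'}\|_{HS}^2\le C\varepsilon^2+C\sum_\lambda t_\lambda^2\lambda^{-d_0}\le C\varepsilon^2\big(1+H^2\omega^{-d_0}\big)\le C\varepsilon^2.\tag{16}$$

**Step 6: The second moment.** Let $P_i$ be the law under hypothesis $i$, averaged over the prior. Let $P_0$ be the law with no informative source. The Cameron–Martin formula gives
$$E_0(dP_i/dP_0)^2=E_{\psi,\psi'}E_Z\exp\langle A_\psi Z,A_{\psi'}Z\rangle.$$
Let $\sigma_k$ be the eigenvalues of the symmetric part of $A_\psi^*A_{\psi'}$. By (16), $|\sigma_k|\le1/4$ for small $\varepsilon$. The inner expectation is then
$$\prod_k(1-2\sigma_k)^{-1/2}\le\exp\Big(\sum_k\sigma_k+2\sum_k\sigma_k^2\Big).$$
By (15), (16) and (11),
$$E_0(dP_i/dP_0)^2\le e^{C\varepsilon}(1-C\varepsilon)^{-L}\le q^{1/3}$$
for small $\varepsilon$. Lemma 3 completes the proof. ∎

## Appendix D: Proof of Theorem 2

For $\kappa=1$, the band contains only frequencies $(k,0)$, so the algorithm is marginal. The upper bound in (a) is (7) in case (I).

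For the lower bounds, let $P_i$ be the law of $(\bar y_1,\dots,\bar y_q,y_t)$ when $S=\{i\}$, $\alpha_i=\alpha$ and $\psi_i\equiv0$. The law of $y_t$ does not depend on $i$. Let $P_0$ be the product of the $q+1$ marginal laws. If $\varrho_k$ are the canonical correlations of $\bar y_i$ and $y_t$, and $I$ is their mutual information, then
$$E_0(dP_i/dP_0)^2=\prod_k(1-\varrho_k^2)^{-1}=e^{2I}.$$
By Lemma 3, the average success probability is at most $e^Iq^{-1/2}$.

Let $\bar F(u)$ be the average of $F_i(u,z)$ over the grid values of $z$. The fields $\bar F$ and $F_i(\cdot,0)-\bar F$ are independent. The spectra of $\bar F$ and $F_i(\cdot,0)$ are
$$\bar\Phi(k)=\sum_{l\in N_s\mathbb Z^m}\langle(k,l)\rangle^{-2a},\qquad\Phi(k)=\sum_{l\in\mathbb Z^m}\langle(k,l)\rangle^{-2a}\asymp\langle k\rangle^{m-2a}.$$

**(a)** By data processing, $I\le I(\bar F;\alpha\bar F+\xi)$. Observe separately the frequencies $|k|\le\omega$ of $\alpha\bar F$ plus the target-specific process, and the remaining frequencies plus the measurement noise. This can only increase the information. The divergence formula for Gaussian shifts gives
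$$2I\le\alpha^2\sum_{|k|\le\omega}\langle k\rangle^{2b}\bar\Phi(k)+\alpha^2n\sum_{|k|>\omega}\bar\Phi(k).$$
The terms with $l=0$ contribute at most $C\alpha^2n\omega^{-2\nu-m}$, because $2b-2\nu\ge d>m$. Those with $l\ne0$ contribute at most $C\alpha^2nN_s^{-2\nu-m}$. For $\alpha=c\bar\rho_n$ with $c$ small, $I\le L/6$, as required.

**(b)** The information only increases if $y_t$ is replaced by the whole function $F_i(\cdot,0)$. Comparison with an integral gives
$$\bar\Phi(k)/\Phi(k)\le C\big(\langle k\rangle^{-m}+N_s^{-m}\big).$$
This ratio is also at most $1-c$. Indeed, each $l\in N_s\mathbb Z^m$ has a neighbor $l+(1,0,\dots,0)$ outside that lattice with comparable weight.

The problem splits into independent residue classes modulo $N_s$. Each class, represented by $|k|\le N_s/2$, contains one discrete Fourier coefficient of $\bar y_i$. Its squared multiple correlation with $F_i(\cdot,0)$ is at most
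$$\frac{\sum_{k'\equiv k}\bar\Phi(k')^2/\Phi(k')}{\sum_{k'\equiv k}\bar\Phi(k')}\le\min\big(1-c,\ C\langle k\rangle^{-m}\big).$$
Hence $I\le C\sum_{k\in\mathbb Z^{d_c}}\langle k\rangle^{-m}$. For $m>d_c$ this is finite and independent of $\alpha$. ∎

## Appendix E: Proof of Theorem 3

Put $\nu_1=\min(\nu,1)$ and $\gamma_1=\gamma\nu_1$. Since $\nu\ne1$, summing the spectrum gives
$$E|F_i(v)-F_i(v')|^2\asymp|v-v'|^{2\nu_1}.\tag{17}$$

**Upper bounds.** Let $\kappa=n^{\gamma/(2\gamma_1+d)}$. Use least squares over the union of the affine spaces
$$\sum_{i\in S'}\alpha_i'\,f_i\circ\phi_i'+\operatorname{span}\{e_k:|k|\le\omega\}.$$
Here $|S'|\le s_0$, $\alpha_i'\in n^{-1}\mathbb Z\cap[-1,1]$, and $\psi_i'$ ranges over a $1/\kappa$-net of $\Psi$. The logarithm of the number of spaces is at most $C\kappa^{d/\gamma}$.

Condition on the fields, and let $f'$ be the best approximation to $f_t$ in the union. Then
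$$\|\hat f-f_t\|_n^2\le\|f'-f_t\|_n^2+2\langle y_t-f_t,\hat f-f'\rangle_n.$$
The difference $\hat f-f'$ lies in one of $\exp(C\kappa^{d/\gamma})$ linear spaces of dimension $O(\omega^d)$. The maximal inequality for chi-square variables and (17) give
$$E\|\hat f-f_t\|_n^2\le C\big(\omega^{-2\nu_t}+\kappa^{-2\nu_1}+(\omega^d+\kappa^{d/\gamma})/n\big)\le Cn^{-2\bar\nu/(2\bar\nu+d)}.$$

Without sources, regress on piecewise polynomials of degree $\lceil\gamma\rceil-1$ on cells of side $h$. The computation in Lemma 1 bounds the expected squared approximation error by $Ch^{2\nu}$. The variance is at most $Ch^{-d}/n$. Optimizing $h$ gives $n^{-2\nu/(2\nu+d)}$.

**Lower bounds.** If $\alpha=0$, the independent Fourier coefficients of $f_t$ with $|k|\le\omega$ have variance at least $c/n$, and are observed with noise variance $1/n$. The Bayes risk is therefore at least $c\,\omega^d/n\asymp n^{-2\nu_t/(2\nu_t+d)}$.

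Next take $S=\{1\}$, $\alpha_1=1$ and $2^r\asymp n^{1/(2\gamma_1+d)}$. Add $\varepsilon_12^{-r\gamma}\sum_k\theta_k\Xi_{rk}$ to the first component of $\psi_0$. The $\theta_k$ are independent fair bits, and $k$ has even coordinates, so the supports are disjoint.

Reveal $Z_1$ and $Z_t$. Let $D_k$ be the sum over the grid of the squared change in $f_t$ when $\theta_k$ flips. By (17), $ED_k\asymp n2^{-r(d+2\gamma_1)}\asymp1$. By normality, $ED_k^2\le3(ED_k)^2$. The two-point Gaussian testing bound gives conditional Bayes risk at least $cD_ke^{-D_k}/n$ on the $k$th support. By Jensen's inequality,
$$E[D_ke^{-D_k}]\ge ED_k\exp(-ED_k^2/ED_k)\ge c.$$
Summing over $k$ gives $c2^{rd}/n\asymp n^{-2\gamma_1/(2\gamma_1+d)}$.

Finally let $d_s\ge d$, $\alpha_1=1$ and $\psi_1=\psi_0$. The part of $f_1\circ\phi_1$ coming from frequencies with $l\ne0$ is stationary on $\mathbb T^d$ and independent of all marginals. Its spectrum is at least $c\langle k\rangle^{-2\nu-d}$ whenever $k_d\ne0$. The first lower-bound argument then gives risk at least $cn^{-2\nu/(2\nu+d)}$. ∎
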